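# Group Consistency in the Nonlinear Best-Worst Method: An Impossibility Theorem with a Sharp Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** In group applications of the nonlinear best-worst method, comparisons are often merged entry by entry, and the consistency ratio decides whether they are acceptable. We ask whether some way of merging guarantees that acceptable decision-makers form an acceptable group. For four or more criteria and every threshold in $(0,1)$, we prove that no anonymous, unanimous, entrywise rule does so. Every unanimous entrywise rule with this guarantee has a local dictator. No continuity or monotonicity is assumed. When the decision-makers agree on the best-to-worst comparison and the rule may be tailored to it, we find the exact threshold at which an anonymous rule becomes possible. For a best-to-worst comparison of 9, it is a consistency ratio of about $0.2$. We also compute the exact worst-case inconsistency of the geometric mean for such groups. Finally, we give a closed-form correction of the geometric mean that restores the guarantee by treating the two comparisons of each criterion together.

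## 1 Introduction

Many Multi-Criteria Decision-Making methods obtain criteria weights from pairwise comparisons. The Best-Worst Method (BWM) of Rezaei [1] compares each criterion only with a best and a worst criterion. Its nonlinear model minimizes the largest deviation between weight ratios and comparisons. The normalized optimal value is the Consistency Ratio (CR), for which Liang et al. [2] proposed acceptance thresholds.

Wu et al. [3] gave an analytical solution of this model. Ratandhara and Kumar [4] showed that it can fail on other scales than Saaty's, and when the judgments of several Decision-Makers (DMs) are merged by the geometric mean. They derived a formula for CR that holds for arbitrary real comparisons, and so applies to a group as well as to its members. It is then natural to ask how the CR of the group relates to those of its members.

In the Analytic Hierarchy Process, the geometric mean is never more inconsistent than the worst individual matrix, both for Saaty's index [5, 6] and for the geometric consistency index [7]. Brunelli and Fedrizzi [8] examined such boundary properties for nine indices. These works are the closest to ours, but they fix the aggregation rule and do not treat the CR of the nonlinear BWM.

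Aczél and Saaty [9] characterized the geometric mean by functional equations, and Rubinstein and Fishburn [10] studied aggregation under exact linear constraints. General impossibility theorems are known for finitely many possible judgments [11, 12]. Dietrich and List [13] recently proved one that covers real-valued judgments. It assumes pairwise neutrality and reinforcement monotonicity, and the latter already excludes averaging. Our results use neither assumption.

We address the following research gaps.

1. It is not known whether any anonymous entrywise rule preserves a CR threshold. We show that none does (Theorem 2). If the DMs share the best-to-worst comparison, one exists exactly from an explicit threshold onward (Theorem 1).
2. The inconsistency that the geometric mean can create has not been quantified. We determine it exactly for a shared best-to-worst comparison (Theorem 3).
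3. A replacement with a guarantee is needed. We give one in closed form (Theorem 4).

Section 2 contains the preliminaries, and Section 3 shows the problem on examples. Section 4 states and proves the results and then returns to the examples. Section 5 concludes.

## 2 Preliminaries

### 2.1 Basic Concepts

There are $n$ criteria and $m\ge2$ DMs, who agree on the best criterion $b$ and the worst criterion $w$. Let $D$ be the set of the other criteria. **Unless stated otherwise, $n\ge4$.**

Fix $S>1$. A Pairwise Comparison System (PCS) consists of the *entries*
$$a=a_{bw},\qquad p_i=a_{bi},\qquad q_i=a_{iw}\qquad(i\in D),$$
with $1\le p_i,q_i\le a\le S$. As in [4], the entries are real numbers, so no particular scale is imposed. The PCS is *consistent* if $p_iq_i=a$ for all $i\in D$.

Operations and inequalities on $\mathbb R^m$ are coordinatewise, and a number is identified with the corresponding constant vector. We write $\lambda\cdot v$ for the inner product, $\|v\|$ for the maximum norm, and $x_+=\max\{x,0\}$.

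**Definition 1.** An *entrywise rule* assigns to each entry $e$ a function $F_e:[1,S]^m\to[1,S]$ that is *unanimous*, i.e., $F_e(z,\dots,z)=z$. The group's entry $e$ is $F_e$ applied to the DMs' entries $e$. The rule is *anonymous* if every $F_e$ is symmetric.

The functions may differ between entries, and they need not be continuous, monotone or measurable.

**Definition 2.** DM $k$ is a *dictator* if $F_e(x)=x_k$ for all $e$ and $x$. DM $k$ is a *local dictator* on a nonempty open interval $I$ if each $z\in I$ has a neighborhood $Z$ such that $F_e(x)=x_k$ for all $x\in Z^m$ and all entries $e$ other than $a_{bw}$.

An anonymous rule has no local dictator.

### 2.2 Nonlinear BWM and Its Analytical Framework

The nonlinear BWM computes
$$\epsilon^*=\min\ \max_{i\in D}\left\{\left|\frac{w_b}{w_i}-p_i\right|,\ \left|\frac{w_i}{w_w}-q_i\right|,\ \left|\frac{w_b}{w_w}-a\right|\right\},$$
where the minimum is over positive weights with sum 1. We use three results of [4].

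First,
$$\epsilon^*=\max_{i,j\in D}\{\epsilon_i,\epsilon_{i,j}\},\qquad \epsilon_{i,j}=\frac{|p_iq_i-p_jq_j|}{p_i+q_i+p_j+q_j}.\tag{1}$$
If $p_iq_i\le a$, then $\epsilon_i$ is the nonnegative root of $(p_i+x)(q_i+x)=a-x$. Otherwise it is the root of $(p_i-x)(q_i-x)=a+x$ below $\min\{p_i,q_i\}$.

Second, $\mathrm{CR}=\epsilon^*/\mathrm{CI}(a)$, where the consistency index is
$$\mathrm{CI}(a)=\max\left\{\frac{2a+1-\sqrt{8a+1}}2,\ \frac{a-1}2\right\}.\tag{2}$$
Note that $\mathrm{CI}(a)\le a-1$, and that $\mathrm{CI}(a)=(a-1)/2$ for $a\le3$. We read $\mathrm{CR}\le r$ as $\epsilon^*\le r\,\mathrm{CI}(a)$, which also covers $a=1$.

Third, the best optimal weight set satisfies
$$\frac{w_i}{w_w}=\frac{q_i-p_i+\sqrt{(q_i-p_i)^2+4w_b/w_w}}2,\qquad i\in D.\tag{3}$$

**Definition 3.** A rule *preserves the threshold* $r$ if the group has $\mathrm{CR}\le r$ whenever every DM does. It *preserves* $(a,t)$ if the group has $\epsilon^*\le t$ whenever every DM has $a_{bw}=a$ and $\epsilon^*\le t$.

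An entrywise rule that preserves the threshold $r$ preserves $(a,r\,\mathrm{CI}(a))$ for every $a$.

## 3 Research Gap

In both examples, $n=4$, $D=\{2,3\}$, and the DMs use the Saaty scale.

**(i) The geometric mean does not preserve acceptability.**

**Example 1.** Let $a=8$. Both DMs below pass the threshold $0.1$, but their geometric mean does not.

| | $(p_2,q_2)$ | $(p_3,q_3)$ | $\epsilon^*$ | CR |
|---|---|---|---|---|
| DM 1 | $(1,5)$ | $(2,5)$ | 0.4051 | 0.0907 |
| DM 2 | $(5,1)$ | $(5,2)$ | 0.4051 | 0.0907 |
| Geometric mean | $(\sqrt5,\sqrt5)$ | $(\sqrt{10},\sqrt{10})$ | 0.5022 | 0.1124 |

**(ii) The median does not preserve it either.**

**Example 2.** Let $a=9$. The median exceeds every DM because of the term $\epsilon_{2,3}$ in (1).

| | $(p_2,q_2)$ | $(p_3,q_3)$ | $\epsilon^*$ | CR |
|---|---|---|---|---|
| DM 1 | $(2,6)$ | $(2,6)$ | 0.3467 | 0.066 |
| DM 2 | $(1,7)$ | $(2,6)$ | 0.3467 | 0.066 |
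| DM 3 | $(1,6)$ | $(2,5)$ | 0.3589 | 0.069 |
| Median | $(1,6)$ | $(2,6)$ | 0.4 | 0.077 |

## 4 An Aggregation Framework for the Nonlinear BWM

For $0<t\le a-1$, put
$$L(p,q)=(p-t)_+(q-t)_+,\qquad U(p,q)=(p+t)(q+t).$$
We write $L_t$ and $U_t$ when $t$ must be shown. A pair $(p,q)$ *fits* $c$ if $L(p,q)\le c\le U(p,q)$. The following restates the optimal-modification model of [3, 4].

**Proposition 1.** *We have $\epsilon^*\le t$ if and only if all pairs $(p_i,q_i)$ fit a common $c\in[a-t,a+t]$.*

*Proof.* Choosing weights with all deviations at most $t$ amounts to choosing $c=w_b/w_w\in[a-t,a+t]$ and, for each $i$, a factorization of $c$ into positive factors within $t$ of $p_i$ and $q_i$. The products of such factors are exactly the positive numbers in $[L(p_i,q_i),U(p_i,q_i)]$. ∎

### 4.1 Entrywise Aggregation

Throughout this subsection, $e,\bar e$ denote the two entries of a criterion in $D$, in either order. Likewise, $f,\bar f$ denote the two entries of a different criterion in $D$.

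**Proposition 2.** *Suppose that an entrywise rule preserves $(a,t)$. Let $x,x',y,y'\in[1,a]^m$ satisfy $x,x'>t$ and*
$$a-t\le(x-t)(x'-t)\le(y+t)(y'+t)\le a+t.$$
*Then $L(F_e(x),F_{\bar e}(x'))\le U(F_f(y),F_{\bar f}(y'))$.*

*Proof.* Let DM $k$ assign $x_k,x'_k$ to $e,\bar e$ and $y_k,y'_k$ to $f,\bar f$, and give every remaining criterion the pair $(x_k,x'_k)$. Put $c_k=(x_k-t)(x'_k-t)$. The pair $(x_k,x'_k)$ fits $c_k$. So does $(y_k,y'_k)$, because its value of $U$ is at least $c_k$, and its value of $L$ is either $0$ or $U-2t(y_k+y'_k)\le a-3t$. Hence every DM has $\epsilon^*\le t$. By Proposition 1, the group's pairs fit a common number. ∎

#### 4.1.1 Common Best-to-Worst Comparison

Fix $a\in(1,S]$. For $0\le t\le a-1$, define
$$g_1(t)=\frac{1+t}{\sqrt{a-t}}+\frac{2t^2}{a-t},\qquad g_2(t)=\frac{1+t}{a-t}+\frac{2t}{\sqrt{a+t}}.$$
Both functions are strictly increasing and are less than 1 at $t=0$, while $g_2((a-1)/2)>1$. So there is a unique $\tau(a)$ with
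$$\max\{g_1(\tau(a)),\,g_2(\tau(a))\}=1,\tag{4}$$
and $0<\tau(a)<(a-1)/2\le\mathrm{CI}(a)$. We also put
$$d_1=\sqrt{a+t}-t,\qquad d_2=\sqrt{a-t}+t,$$
$$I=\bigl\{z>1+t:\ (z+t)(1+t)<\min\{a+t,\ (z-t)(a-t)\}\bigr\}.$$
For $t>0$, we have $d_1<d_2$.

**Proposition 3.** *If $0<t<\tau(a)$, then $I$ is an open subinterval of $(1,a)$ containing $d_1$ and $d_2$. If $\tau(a)\le t\le a-1$, then some $z\in\{d_1,d_2\}$ satisfies*
$$(z+t)(1+t)\ge\min\{a+t,\ (z-t)_+(a-t)\}.\tag{5}$$

*Proof.* Rearranging gives
$$g_1(t)<1\iff(d_2+t)(1+t)<a+t,$$
$$g_2(t)<1\iff(d_1+t)(1+t)<(d_1-t)(a-t).$$
This proves the second statement.

Now let $t<\tau(a)$. Since $a-t>1+t$, the set $I$ is defined by two strict lower bounds and one strict upper bound on $z$, and it lies in $(1,a)$. By the two equivalences, it remains only to show that $d_1>1+t$.

Let $Q(y)=y^2-(1+t)y-2t^2$ and $y_0=\sqrt{1+2t+4t^2}$. Then $Q(y_0)<0$, because
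$$(1+t)^2y_0^2-(y_0^2-2t^2)^2=t^2+2t^3>0.$$
Also $Q(0)<0$, so $Q<0$ on $[0,y_0]$ by convexity. The inequality $g_1(t)<1$ says that $Q(\sqrt{a-t})>0$. Hence $a-t>y_0^2$, that is, $a+t>(1+2t)^2$. ∎

**Theorem 1.** *Let $0<t\le\mathrm{CI}(a)$. An anonymous entrywise rule preserving $(a,t)$ exists if and only if $t\ge\tau(a)$. More precisely, the following statements hold.*

1. *If $t<\tau(a)$, every entrywise rule preserving $(a,t)$ has a local dictator on $I$. The neighborhoods in Definition 2 can be chosen independently of the rule and of $m$.*
2. *If $t\ge\tau(a)$ and $z$ is as in (5), then the rule*
$$F_e(x)=\operatorname{median}\{\min_kx_k,\ z,\ \max_kx_k\}\tag{6}$$
*preserves $(a,t)$.*

Rule (6) is a generalized median in the sense of Moulin [14].

*Proof of statement 1.* We show that the functions $F_e$ have a common linear derivative at unanimous inputs and lie above it. We then show that this forces a local dictator.

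**Step 1: Comparing two entries.** Let $z\in I$. By the definition of $I$, there is $c\in(a-t,a+t)$ with
$$(z+t)(1+t)<c<(z-t)(a-t).$$
Choose a compact interval $N\subset I$ with $z$ in its interior, all of whose points satisfy these two inequalities. For $z_1,z_2\in N$, the constants
$$x'=t+\frac c{z_1-t},\qquad y'=\frac c{z_2+t}-t$$
lie in $(1,a)$.

Apply Proposition 2 to these constants and to $x=z_1+(z_1-t)u$ and $y=z_2+(z_2+t)u'$. The two products are $c(1+u)$ and $c(1+u')$. By unanimity, there is $\delta>0$ such that
$$\frac{F_e(z_1+(z_1-t)u)-z_1}{z_1-t}\le\frac{F_f(z_2+(z_2+t)u')-z_2}{z_2+t}\tag{7}$$
for all $z_1,z_2\in N$ and all $u\le u'$ in $[-\delta,\delta]^m$.

**Step 2: A common directional derivative.** For $v\in\mathbb R^m$ and small $s>0$, let
$$R_e(z,v,s)=\frac{F_e(z+sv)-z}s.$$
Apply (7) from $(e,z)$ to $(f,z')$, where $z'\in N$, and then from $(f,z')$ back to $(e,z)$. Since $z-t>1$, both applications are valid when $\rho s\|v\|\le\delta$, and they give
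$$R_e(z,v,s)\le R_e(z,v,\rho s),\qquad\rho=\frac{(z+t)(z'+t)}{(z-t)(z'-t)}.$$

As $z'$ varies, $\rho$ covers an interval $[\rho_1,\rho_2]$ with $1<\rho_1<\rho_2$. The intervals $[\rho_1^j,\rho_2^j]$, $j\ge1$, cover a half-line. So if $s\|v\|\le\delta$, then $R_e(z,v,s')\le R_e(z,v,s)$ for all sufficiently small $s'$. It follows that
$$\varphi_e(z,v)=\lim_{s'\downarrow0}R_e(z,v,s')$$
exists in $[-\infty,\infty)$ and is at most $R_e(z,v,s)$.

This holds at every point of $I$. By (7), $\varphi_e(z_1,v)\le\varphi_f(z_2,v')$ for $z_1,z_2\in N$ and $v\le v'$. The roles of $(e,z_1)$ and $(f,z_2)$ can be exchanged. Thus the limit does not depend on the entry and is locally constant in $z$. As $I$ is connected, it is a single function $\varphi(v)$.

This function is monotone and positively homogeneous, and it fixes constants. In particular, it is finite. Taking $s=1$ above gives
$$F_e(z+v)\ge z+\varphi(v)\qquad(\|v\|\le\delta).\tag{8}$$

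**Step 3: Subadditivity.** Choose $z_1\in I$ slightly below $d_1$, so that $c=(z_1+t)^2$ lies in $(a-t,a+t)$. Choose $z_2\in I$ so close to $\sup I$ that $(z_2+t)(1+t)>c$. Then $(z_2-t)(a-t)>c$.

Given $v,v'\in\mathbb R^m$, fix $K>\|vv'\|$ and put
$$x=z_2+(z_2-t)s(v+v'),\qquad x'=t+\frac{(1-Ks^2)c}{z_2-t},$$
$$y=z_1+(z_1+t)sv,\qquad y'=z_1+(z_1+t)sv'.$$
For small $s>0$, we have $(1+s(v+v'))(1-Ks^2)\le(1+sv)(1+sv')$, so Proposition 2 applies. Dividing its conclusion by $c$ gives
$$1+s\varphi(v+v')\le1+s\varphi(v)+s\varphi(v')+o(s).$$
Hence $\varphi$ is subadditive.

**Step 4: Linearity and a dictator near one point.** Choose $z_3\in I$ slightly above $d_2$, so that $c=(z_3-t)^2$ lies in $(a-t,a+t)$. Since $g_1(t)<1$, we have $\sqrt c-t\in(1,a)$. Proposition 2 with $y=y'=\sqrt c-t$ gives
$$L(F_e(x),F_{\bar e}(x'))\le c\tag{9}$$
for all $x,x'$ near $z_3$ with $(x-t)(x'-t)\le c$.

Taking $x=z_3+sv$ and $x'=z_3-sv$ gives $\varphi(v)+\varphi(-v)\le0$. With subadditivity, this makes $\varphi$ odd, and hence additive. Therefore $\varphi(v)=\lambda\cdot v$ for a probability vector $\lambda$.

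Next take $x=t+\sqrt c\,\xi$ and $x'=t+\sqrt c/\xi$, where $\xi$ is close to 1 and has distinct coordinates. By (8) and (9),
$$(\lambda\cdot\xi)(\lambda\cdot\xi^{-1})\le1.$$
The equality case of the Cauchy–Schwarz inequality shows that $\lambda$ is concentrated on a single DM $k$.

Now (8) says that $F_e(x)\ge x_k$ near every point of $I$. For $x$ near $z_3$, apply this bound to $F_{\bar e}$ at $x'=t+c/(x-t)$. Then (9) gives $F_e(x)\le x_k$.

**Step 5: Propagation.** Suppose that $F_f(x)\le x_k$ near one point of an interval $N$ from Step 1, for all $f$. Then (7) gives the same bound near every point of $N$. Each point of $I$ is joined to $z_3$ by finitely many overlapping intervals of this kind, so $k$ is a local dictator on $I$. None of the neighborhoods used depends on the rule or on $m$. ∎

*Proof of statement 2.* Let $L_i$ and $U_i$ be the values of $L$ and $U$ at the group's pair for criterion $i$. By Proposition 1, it suffices to prove, for all $i,j\in D$, that
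$$L_j\le a+t,\qquad U_i\ge a-t,\qquad L_j\le U_i.$$
Every DM satisfies the corresponding inequalities.

Under (6), a group entry above $z$ is the smallest individual entry, and a group entry below $z$ is the largest. Every group entry lies between these two extremes. Also, $d_1\le z\le d_2$ gives $(z-t)_+^2\le a-t$ and $(z+t)^2\ge a+t$.

If $L_j>a-t$, then one group entry of $j$ exceeds $z$. A DM who maximizes the other entry has both entries at least as large as the group's. Hence $L_j\le a+t$. Symmetrically, if $U_i<a+t$, then one group entry of $i$ is below $z$, and $U_i\ge a-t$.

Finally, suppose that $U_i<L_j$. Then $a-t\le U_i<L_j\le a+t$, so one entry of $j$ exceeds $z$ and one entry of $i$ is below $z$. If the other entry of $j$ were at most $z$ and the other entry of $i$ were at least $z$, we would get
$$(z+t)(1+t)\le U_i<L_j\le\min\{a+t,\ (z-t)_+(a-t)\},$$
contrary to (5). So, with at most one exception among the four entries, those of $j$ are individual minima and those of $i$ are individual maxima.

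Choose a DM who maximizes the exceptional entry if it belongs to $j$, and who minimizes it if it belongs to $i$. If there is no exception, choose any DM. This DM also violates $L_j\le U_i$, which is a contradiction. ∎

Table 1 lists the critical values. By (4), $\tau(a)\sim\sqrt a/2$ as $a\to\infty$.

**Table 1.** Critical thresholds for the Saaty values of $a_{bw}$

| $a$ | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 |
|---|---|---|---|---|---|---|---|---|
| $\tau(a)$ | 0.229 | 0.406 | 0.543 | 0.662 | 0.769 | 0.868 | 0.959 | 1.045 |
| $\tau(a)/\mathrm{CI}(a)$ | 0.457 | 0.406 | 0.333 | 0.288 | 0.256 | 0.233 | 0.215 | 0.200 |

Two features of Theorem 1 cannot be improved.

1. **The dictator need not be global.** The rule $F_e(x)=\max\{x_1,\min\{1+t,\max_kx_k\}\}$ has no dictator, but it preserves $(a,t)$. It only raises entries of DM 1, which increases $U$, and a pair with a raised entry has $L\le a-t$.
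2. **Four criteria are needed.** Let the group's $p_i$ be the $\lceil m/2\rceil$-th smallest individual value, and its $q_i$ the $\lceil m/2\rceil$-th largest. By counting, some DM has both entries at least as large as the group's, and some DM has both at most as large. Thus $L_i\le a+t$ and $U_i\ge a-t$. For $n=3$, this anonymous rule therefore preserves every $(a,t)$. This is the familiar closure of monotone binary constraints under medians (cf. [15]). It shows that the impossibility is caused by the terms $\epsilon_{i,j}$ in (1).

#### 4.1.2 Arbitrary Best-to-Worst Comparisons

Rule (6) is tailored to one value of $a$. If a single entrywise rule must serve for all values, no threshold in $(0,1)$ can be preserved anonymously.

**Theorem 2.** *Let $0<r<1$, and suppose that an entrywise rule preserves the threshold $r$. Then the following statements hold.*

1. *The rule has a local dictator on an interval $J$ that depends only on $r$ and $S$. In particular, it is not anonymous.*
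2. *If the rule also preserves the threshold $0$, then it has a dictator.*

*Consequently, dictatorships are the only entrywise rules under which the group's CR never exceeds the largest individual CR.*

*Proof.* Fix $a_0\in(1,\min\{S,3\}]$ with $r(\sqrt{a_0}+1)<2$. For $1<a\le a_0$, the rule preserves $(a,t(a))$, where $t(a)=r(a-1)/2<\sqrt a-1$. The points
$$\alpha(a)=\sqrt a-t(a),\qquad\beta(a)=\sqrt a+t(a)$$
lie in $(1,a)$. Put $J=(1,\alpha(a_0))$. By the intermediate value theorem, every $z\in J$ is both a value of $\alpha$ and a value of $\beta$.

Write $\Delta_e^z(v)=F_e(z+v)-z$. Let $u,u',v,v'$ be small vectors with $(\sqrt a+u)(\sqrt a+u')\le(\sqrt a+v)(\sqrt a+v')$. Proposition 2 gives
$$\bigl(\sqrt a+\Delta_e^\beta(u)\bigr)_+\bigl(\sqrt a+\Delta_{\bar e}^\beta(u')\bigr)_+\le\bigl(\sqrt a+\Delta_f^\alpha(v)\bigr)\bigl(\sqrt a+\Delta_{\bar f}^\alpha(v')\bigr),\tag{10}$$
where $\alpha=\alpha(a)$ and $\beta=\beta(a)$. Take $u'=v'=0$, with either $v=\max_ku_k$ or $u=\min_kv_k$. Since each point of $J$ is of both types, we obtain
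$$\min_kv_k\le\Delta_e^z(v)\le\max_kv_k\qquad(z\in J,\ v\text{ small}).\tag{11}$$

**Step 1: Differentiability at unanimous inputs.** We write $\lesssim$ and $\approx$ for inequality and equality up to $O(\eta^2)$, where $\eta$ is the largest norm of the vectors involved. The implied constants may depend on the base points.

Suppose that $u+u'=v+v'$ and that one of the four vectors is constant. Shifting that constant by $O(\eta^2)$ ensures the hypothesis of (10). Provided that the base points of the nonconstant vectors lie in $J$, (11) lets us expand (10) to
$$\Delta_e^\beta(u)+\Delta_{\bar e}^\beta(u')\lesssim\Delta_f^\alpha(v)+\Delta_{\bar f}^\alpha(v').\tag{12}$$
Setting both vectors on one side equal to zero, for each side in turn, gives
$$\Delta_e^z(v)+\Delta_{\bar e}^z(-v)\approx0\qquad(z\in J).\tag{13}$$

Now let $z=\beta(a)\in J$, so that $\alpha(a)\in J$ too. By (12), $\Delta_e^\beta(v)\lesssim\Delta_f^\alpha(v)$. The same inequality for $\bar e,\bar f,-v$, combined with (13), gives the reverse. Thus
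$$\Delta_e^\beta(v)\approx\Delta_f^\alpha(v)\approx\Delta_{\bar e}^\beta(v).\tag{14}$$
By (12)–(14), $\Delta=\Delta_e^z$ satisfies $\Delta(-v)\approx-\Delta(v)$ and $\Delta(u)+\Delta(u')\lesssim\Delta(u+u')$. Therefore $\Delta(u+u')\approx\Delta(u)+\Delta(u')$.

We use the rescaling argument of Hyers and Gajda [16]. Consecutive terms of the sequence $2^j\Delta(2^{-j}v)$ differ by $O(2^{-j}\|v\|^2)$, so it converges. The limit is additive in $v$, and by (11) it lies between $\min_kv_k$ and $\max_kv_k$. Hence there is a probability vector $\lambda_e^z$ with
$$\Delta_e^z(v)=\lambda_e^z\cdot v+O(\|v\|^2).\tag{15}$$

**Step 2: A local dictator.** Fix $z=\alpha(a)=\beta(a')\in J$, and put $t=t(a)$ and $t'=t(a')$. Take $z_-<z<z_+$ in $J$ sufficiently close to $z$, and let $Z=(z_-,z_+)$. By (11), $F_e$ and $F_{\bar e}$ map $Z^m$ into $Z$. Put
$$c=(z_-+t)(z_++t),\qquad c'=(z_--t')(z_+-t'),$$
$$M(x)=\frac c{x+t}-t,\qquad M'(x)=\frac{c'}{x-t'}+t'.$$
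Then $c$ is close to $a$, $c'$ is close to $a'$, and $M,M'$ are decreasing bijections of $Z$.

Apply Proposition 2 at $(a,t)$ with the first two vectors equal to $\sqrt c+t$. Apply it also at $(a',t')$ with the last two vectors equal to $\sqrt{c'}-t'$. For $x,y\in Z^m$, this gives
$$F_{\bar e}(Mx)\ge M(F_e(x)),\qquad F_e(M'y)\le M'(F_{\bar e}(y)).$$
Hence $F_e(M'Mx)\le M'M(F_e(x))$.

In the coordinate $\kappa(x)=(x-z_-)/(z_+-x)$, direct substitution gives
$$\kappa(M'Mx)=\theta\,\kappa(x),\qquad\theta=\frac{z_--t'}{z_+-t'}\cdot\frac{z_++t}{z_-+t}\in(0,1).$$
So $\Phi(\xi)=\kappa(F_e(\kappa^{-1}(\xi)))$ satisfies $\Phi(\theta\xi)\le\theta\Phi(\xi)$ on $(0,\infty)^m$. Iterating,
$$\theta^{-j}\Phi(\theta^j\xi)\le\Phi(\xi)\le\theta^j\Phi(\theta^{-j}\xi).$$
Let $j\to\infty$, and use (15) at $z_-$ and at $z_+$. We get
$$\lambda_e^{z_-}\cdot\xi\le\Phi(\xi)\le\frac1{\lambda_e^{z_+}\cdot\xi^{-1}}\qquad\text{for all }\xi>0.$$

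If $\lambda_e^{z_-}$ were positive at $k$ and $\lambda_e^{z_+}$ were positive at some $l\ne k$, letting $\xi_k/\xi_l\to\infty$ would give a contradiction. Both vectors are therefore concentrated on the same $k$. Then $\Phi(\xi)=\xi_k$, that is, $F_e(x)=x_k$ on $Z^m$.

The index $k$ is locally constant in $z$, hence constant on $J$. By (14), it does not depend on $e$. This proves statement 1.

**Step 3: A dictator.** Suppose that the rule also preserves the threshold $0$. We use the classical reduction to Cauchy's equation (cf. [9, 10]). Consistent inputs give
$$F_{bw}(xy)=F_{bi}(x)F_{iw}(y)\qquad(x,y\ge1,\ xy\le S).$$
Taking $x=1$ or $y=1$ shows that all entries use the same function $F$. The function $G(v)=\log F(\exp v)$ is additive on $[0,\log S]^m$. By statement 1, it equals $v_k$ near an interior point $v^0$. So $G(v)=G(v^0+v)-G(v^0)=v_k$ for small $v\ge0$. The identity $G(v)=jG(v/j)$ extends this to the whole cube. ∎

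### 4.2 Consistency Analysis of the Geometric Mean

We first determine how large $\epsilon^*$ can become under the weighted geometric mean. For $0<t\le\mathrm{CI}(a)$ and $c\in[a-t,a+t]$, define
$$h(c)=\sqrt{a\min\Bigl\{a,\ t+\frac c{a-t}\Bigr\}},\qquad\ell(c)=\sqrt{\max\Bigl\{1,\ \frac c{1+t}-t\Bigr\}},$$
$$c_-=\operatorname{median}\{a-t,\ (1+t)^2,\ a+t\},\qquad c_+=\min\{a+t,\ (a-t)^2\}.$$

**Theorem 3.** *Consider all groups, of any size and with any DM weights, whose members have $a_{bw}=a$ and $\epsilon^*\le t$. The largest $\epsilon^*$ of their weighted geometric mean is $E(a,t)=\max\{E_1,E_2,E_3\}$, where*
$$E_1=h(a+t)+\tfrac12-\sqrt{h(a+t)+a+\tfrac14},$$
$$E_2=\sqrt{\ell(a-t)+a+\tfrac14}-\ell(a-t)-\tfrac12,$$
$$E_3=\tfrac12\max_{0\le\mu\le1}\bigl(h(c_-)^{1-\mu}h(c_+)^\mu-\ell(c_-)^{1-\mu}\ell(c_+)^\mu\bigr).$$
*It is attained with at most four DMs. Moreover, $E(a,t)>t$ whenever $t<\mathrm{CI}(a)$, and*
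$$\lim_{t\downarrow0}\frac{E(a,t)}t=\frac{a+1}{2\sqrt a}.$$

*Proof.* We first show that a pair $(p,q)\in[1,a]^2$ fitting $c$ satisfies
$$\ell(c)\le\sqrt{pq}\le h(c).\tag{16}$$
Since $p+q\le pq+1$, we have $c\le U(p,q)\le(pq+t)(1+t)$, which gives the lower bound. For the upper bound, assume $p\le q$ and put $x=t+c/(a-t)$. The case $p\le x$ is immediate. Otherwise $pq\le tp+cp/(p-t)$. The right side is convex in $p$ on $[x,a]$ and equals $ax$ at both ends. This proves (16). The pairs $(1,\ell(c)^2)$ and $(a,h(c)^2/a)$ fit $c$ and attain the two bounds.

*Upper bound.* Let DM $k$ have weight $\lambda_k$, and let this DM's pairs fit $c_k$. Write $(P_i,Q_i)$ for the group's pairs and $\gamma_i=\sqrt{P_iQ_i}$. By (16),
$$\prod_k\ell(c_k)^{\lambda_k}\le\gamma_i\le\prod_kh(c_k)^{\lambda_k}.\tag{17}$$
We bound the terms of (1) using $P_i+Q_i\ge2\gamma_i$.

- If $P_iQ_i>a$, then $a+\epsilon_i\le(\gamma_i-\epsilon_i)^2$ with $\epsilon_i<\gamma_i\le h(a+t)$. So $\epsilon_i\le E_1$.
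- If $P_iQ_i\le a$, then $a-\epsilon_i\ge(\ell(a-t)+\epsilon_i)^2$. So $\epsilon_i\le E_2$.
- Finally, $\epsilon_{i,j}\le|\gamma_i-\gamma_j|/2$.

It remains to show that the two sides of (17) differ by at most $2E_3$. Both $h$ and $\ell$ are nondecreasing, $\ell$ is constant on $[a-t,c_-]$, and $h$ is constant on $[c_+,a+t]$. If $c_-\ge c_+$, then $2E_3=h(a+t)-\ell(a-t)$, and we are done.

Otherwise, moving each $c_k$ to the nearest point of $[c_-,c_+]$ can only widen (17). On that interval, $h^2$ is an affine function of $\ell^2$ with positive coefficients, so $\log h$ is a convex function of $\log\ell$. Choose $\mu$ so that the left side of (17) equals $\ell(c_-)^{1-\mu}\ell(c_+)^\mu$. By convexity, the right side is at most $h(c_-)^{1-\mu}h(c_+)^\mu$.

*Attainment.* Let one DM give the pair $(a,h(c)^2/a)$ to one criterion and $(1,\ell(c)^2)$ to the others. Let a second DM of equal weight reverse every pair. This couple attains $E_1$ for $c=a+t$ and $E_2$ for $c=a-t$. Two couples with $c=c_-$ and $c=c_+$, of total weights $1-\mu$ and $\mu$, attain $E_3$.

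*Strict increase.* Let $t<\mathrm{CI}(a)$. If $a+t<(a-t)^2$, the upper extremal pair for $c=a+t$ has unequal entries and $L=a+t$. Hence $(h(a+t)-t)^2>a+t$, and $E_1>t$.

Otherwise, (2) gives $t<(a-1)/2$. Then $c_+=(a-t)^2>(1+t)^2$ and $h(c_+)=a$. The lower extremal pair for $c_+$ has unequal entries and $U=c_+$. Hence $\ell(c_+)+t<a-t$, and $E_3>t$.

*The limit.* Uniformly for $c=a+\xi t$ with $|\xi|\le1$,
$$\frac{h(c)}{\sqrt a}=1+\frac t2+\frac{(\xi+1)t}{2a}+O(t^2),\qquad\frac{\ell(c)}{\sqrt a}=1-\frac t2+\frac{(\xi-1)t}{2a}+O(t^2).$$
So $E_3/t\to(a+1)/(2\sqrt a)$. Both $E_1/t$ and $E_2/t$ tend to the smaller number $(a+2)/(2\sqrt a+1)$. ∎

By Theorem 2, no anonymous entrywise rule can remove this defect. It is enough, however, to treat $p_i$ and $q_i$ together.

Fix $r\in(0,1]$. Let DM $k$ have weight $\lambda_k$ and entries $a_k>1$, $p_{ik}$ and $q_{ik}$. The values $a_k$ may differ. Let $A,P_i,Q_i$ be the weighted geometric means, and put $t_k=r\,\mathrm{CI}(a_k)$ and $T=r\,\mathrm{CI}(A)$. Define
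$$\bar L_i=A+T\sum_k\lambda_k\max\Bigl\{-1,\frac{L_{t_k}(p_{ik},q_{ik})-a_k}{t_k}\Bigr\},$$
$$\bar U_i=A+T\sum_k\lambda_k\min\Bigl\{1,\frac{U_{t_k}(p_{ik},q_{ik})-a_k}{t_k}\Bigr\}.$$
The *corrected geometric mean* keeps $A$ and each difference $P_i-Q_i$. It replaces the sum $P_i+Q_i$ by the nearest point of
$$\Bigl[\sqrt{(P_i-Q_i)^2+4\bar U_i}-2T,\ \ \sqrt{(P_i-Q_i)^2+4\bar L_i}+2T\Bigr].\tag{18}$$
This rule is continuous, and it is anonymous for equal weights. Its output for criterion $i$ uses no judgment about any other criterion in $D$.

**Theorem 4.** *If every DM has $\mathrm{CR}\le r$, then the following statements hold.*

1. *The corrected geometric mean is a PCS with $\mathrm{CR}\le r$.*
2. *It equals the geometric mean if the DMs all agree or are all consistent.*
3. *Its best optimal weight set ranks the criteria in $D$ exactly as that of the geometric mean does.*

*Proof.* By Proposition 1, the pairs of DM $k$ fit some $a_k+t_k\xi_k$ with $|\xi_k|\le1$. Put $c=A+T\sum_k\lambda_k\xi_k$. Then
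$$1\le A-T\le\bar L_i\le c\le\bar U_i\le A+T.$$
In particular, the square roots in (18) differ by at most $2T$, so the interval is nonempty. Among positive pairs with difference $P_i-Q_i$, those with sum in (18) are exactly those with $L_T\le\bar L_i$ and $U_T\ge\bar U_i$. So every corrected pair $(P'_i,Q'_i)$ fits $c$, and $\epsilon^*\le T$.

If the sum was lowered, then $(P'_i-T)(Q'_i-T)=\bar L_i\ge A-T$. Both factors are positive and at most $A-T$, so both are at least 1. If the sum was raised, then $(P'_i+T)(Q'_i+T)=\bar U_i\le A+T$. Both factors exceed 1, so both are below $A+T$. In either case, $P'_i,Q'_i\in[1,A]$. This proves statement 1.

If the DMs agree, the definitions give $L_T(P_i,Q_i)\le\bar L_i$ and $U_T(P_i,Q_i)\ge\bar U_i$. If they are consistent, then $P_iQ_i=A$, so $L_T(P_i,Q_i)\le A-T$ and $U_T(P_i,Q_i)\ge A+T$. No correction occurs in either case, which proves statement 2.

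By (3), the ranking within $D$ is the ranking of the differences $q_i-p_i$. The correction leaves these unchanged. ∎

Taking $r$ to be the largest individual CR gives a group that is no more inconsistent than its least consistent member. If that value is 0, the geometric mean already does so.

### 4.3 Numerical Examples

**Example 1.** Here $r=0.1$ gives $t=0.4469<\tau(8)$. By Theorem 1, no anonymous entrywise rule guarantees this threshold, even for groups that agree on $a=8$. By Theorem 3, the geometric mean of such a group can reach $\mathrm{CR}=0.136$.

For the given DMs, $\bar U_2=7.8810$. The correction raises $(\sqrt5,\sqrt5)$ to $(2.3604,2.3604)$ and leaves $(\sqrt{10},\sqrt{10})$ unchanged. By (1), the corrected group has $\epsilon^*=0.4009$ and $\mathrm{CR}=0.0897$.

**Example 2.** Here $r=0.07$ gives $t=0.366<\tau(9)$. So every anonymous entrywise rule fails this threshold for some acceptable group with $a=9$, as the median does in this example.

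At $r=0.1$, every entrywise rule with the guarantee has a local dictator on $I\approx(1.523,5.731)$, and the geometric mean can reach $\mathrm{CR}=0.140$. At $r=0.2$, we have $t=1.0456>\tau(9)=1.0454$. Rule (6) with $z=d_2\approx3.866$ then gives the guarantee for any number of DMs with $a=9$.

## 5 Conclusions and Future Directions

In the nonlinear BWM with at least four criteria, checking each DM's consistency does not certify the group under any anonymous entrywise rule. When the DMs share $a_{bw}$, the geometric mean preserves exact consistency, no anonymous entrywise rule preserves a tolerance $0<t<\tau(a_{bw})$, and a generalized median preserves each tolerance from $\tau(a_{bw})$ onward. In practice, the CR of the aggregated PCS should be recomputed, or the correction (18) should be applied.

The impossibility theorems concern rules defined for all real comparison values. They do not settle the case of a rule designed for one finite scale, where the critical threshold may be lower and may depend on the number of DMs. That case remains open, as does the case of DMs who disagree on the best or worst criterion.
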